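# Asymptotically Sharp Exact Penalization for Sparse Optimization over Polyhedra with Integer Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the replacement of the ℓ₀-norm by $\sum_i\theta(x_i/r)$ over a polyhedron $\{x\ge 0 : Ax\le b\}$, where $\theta$ is smooth and concave, $\theta(0)=0$ and $t/(t+1)\le\theta(t)<1$. The exact penalization theorem of Haddou and Migot certifies a global minimizer once it has been computed. We determine in advance how small $r$ has to be.

Let $A$ and $b$ be integral, let $\Delta$ bound the entries of $A$, and let $k\ge1$ be the optimal sparsity. We give an explicit bound on $r$, depending only on $k$ and $\Delta$, below which all global minimizers are sparsest points. For each fixed $k$ and $\theta$, we then find the worst-case threshold as $\Delta\to\infty$, including its leading constant. For $\theta(t)=t/(t+1)$ it is asymptotic to $\gamma_k^{-1}\Delta^{-k-1/2}$, where $\gamma_k\le (k+1)^{k/2}$, with equality exactly when a Hadamard matrix of order $k+1$ exists. For $\theta(t)=1-e^{-t}$ it is asymptotic to $(h_k\Delta^k\log\Delta)^{-1}$, where $h_k$ is the maximal determinant of a $\pm1$ matrix of order $k$. For fixed $\Delta$ and $\theta$, it equals $k^{-(1/2+o(1))k}$ as $k\to\infty$.

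**Mathematics Subject Classification.** 90C26, 65K05, 15B34

**Keywords:** sparse optimization; smoothing functions; exact penalization; maximal determinants

## Introduction

Let $F=\{x\in\mathbb R^n_+ : Ax\le b\}$ be non-empty, with $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Finding a point of $F$ with the fewest non-zero components is the NP-hard problem [7]
$$\min_{x\in F}\|x\|_0. \tag{$P_0$}$$
We write $k$ for its value and $S_0^*$ for its solution set, and we leave aside the trivial case $k=0$.

Haddou and Migot [3] connect $(P_0)$ with ℓ₁-minimization through the problems
$$\min_{x\in F} f_r(x),\qquad f_r(x)=\sum_{i=1}^n\theta(x_i/r),\quad r>0. \tag{$P_r$}$$
Here $\theta$ is a concave function such as $\theta^1(t)=t/(t+1)$ or $\theta^2(t)=1-e^{-t}$. Let $S_r^*$ be the solution set of $(P_r)$. We call $(P_r)$ *exact* if $S_r^*\subset S_0^*$. Their exact penalization theorem [3, Theorem 3.1] says that, for $\theta\ge\theta^1$ and $x\in S_r^*$,
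$$\theta\Big(\min_{x_i\ne0}x_i/r\Big)\ge\frac{k}{k+1}\quad\Longrightarrow\quad x\in S_0^*. \tag{1}$$
The hypothesis involves the solution itself, so (1) does not say how far $r$ must be decreased.

Qualitative equivalence results for concave approximations over polyhedra were obtained by Mangasarian [6], by Rinaldi, Schoen and Sciandrone [10], and by Le Thi et al. [4]. The ℓ_p-norm is treated in [2, 9]. An expression for an admissible $p$ is proposed in [12]; it assumes a unique sparsest solution and depends on the number of variables.

The closest quantitative result that we know is due to Li, Zhang, Cui and Peng [5, Theorem 2]. For $\theta^1$ and linear equations, their proof gives exactness when $r<\mu/k$, where $\mu$ is the smallest non-zero component of a vertex. This bound can degenerate with the dimension even when the data and the sparsity stay bounded.

**Example 0.1.** *Let $n\ge3$ and $F=\{x\in\mathbb R^n_+ : x_1+x_2=1,\ x_i=2x_{i+1}\text{ for }2\le i<n\}$. Then $k=1$ and $\mu=2^{2-n}$. Theorem 2.1 below gives exactness for all $r\le 1/(4\sqrt2)$, whatever $n$ is.*

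Our aim is to find the threshold in terms of the sparsity and the size of the coefficients alone. For integers $k,\Delta\ge1$, let $\mathcal F(k,\Delta)$ be the class of polyhedra $F$ for which $A$ and $b$ are integral, $|A_{ij}|\le\Delta$, and $(P_0)$ has value $k$. No bound is placed on $m$, $n$ or $b$. Equations are written as pairs of inequalities. Define
$$r^*(k,\Delta)=\inf\{r>0 : (P_r)\text{ is not exact for some }F\in\mathcal F(k,\Delta)\}.$$

We first prove that this number is positive, with an explicit lower bound. Our main result, Theorem 3.1, gives its asymptotic value for fixed $k$ and $\Delta\to\infty$, for every function $\theta$ covered by (1). In particular,
$$r^*(k,\Delta)\sim\frac{1}{\gamma_k\Delta^{k+1/2}}\ \text{ for }\theta^1,\qquad r^*(k,\Delta)\sim\frac{1}{h_k\Delta^k\log\Delta}\ \text{ for }\theta^2,$$
where $\gamma_k$ and $h_k$ are the values of two extremal problems on determinants. The proof determines how small the $k$-th largest component of a vertex and the sum of the following components can be *simultaneously*.

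Section 1 fixes the class of smoothing functions. Section 2 establishes error estimates and an a priori exact penalization theorem, which also covers real data. Section 3 determines the asymptotic threshold. Section 4 draws consequences for the homotopy algorithm.

## 1 A smoothing method

Throughout the paper, $\theta:[0,\infty)\to[0,1)$ is concave and continuously differentiable, with $\theta(0)=0$ and $\theta\ge\theta^1$. This includes $\theta^1$ and $\theta^2$. Such a function is strictly increasing and subadditive, and it satisfies
$$1\le\theta'(0)<\infty,\qquad 1-\theta(t)\le 1/t\quad(t>0). \tag{2}$$
Since $\theta<1$, evaluating $f_r$ at a sparsest point gives
$$\inf_F f_r<k. \tag{3}$$

Exactness can fail when one large and one small component together cost less than 1. To measure this, for $z\ge1$ let $U(z)$ be the unique solution $u>0$ of
$$\theta(u)+\theta(u/z)=1. \tag{4}$$

**Lemma 1.1.** *The function $U$ is increasing, $U(z)/z$ is decreasing, and $U(z)\le\sqrt z$. As $z\to\infty$, $U(z)\to\infty$. For $\theta^1$ one has $U(z)=\sqrt z$, and for $\theta^2$ one has $U(z)\sim\log z$.*

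*Proof.* The left side of (4) increases from 0 to 2 in $u$ and decreases in $z$. Hence $U$ is well defined and increasing, and $\theta(U(z)/z)=1-\theta(U(z))$ is decreasing. For fixed $u$, the left side tends to $\theta(u)<1$ as $z\to\infty$, so $U(z)\to\infty$.

The identity $\theta^1(\sqrt z)+\theta^1(1/\sqrt z)=1$ gives both statements involving $\sqrt z$. For $\theta^2$, equation (4) reads $e^{-U}=1-e^{-U/z}\sim U/z$. Thus $Ue^U\sim z$ and $U\sim\log z$. □

## 2 Error estimates

For $x\in\mathbb R^n_+$, let $x_{[1]}\ge\dots\ge x_{[n]}$ be its ordered components, and set
$$\tau_s(x)=\sum_{i\ge s}x_{[i]}.$$
We write $A_{IJ}$ for the submatrix with rows $I$ and columns $J$, and $A_I$ when all columns are kept. Let $\delta_s$ be the smallest non-zero absolute value of a component of $A_{IJ}^{-1}b_I$, over all non-singular square submatrices of order at most $s$. The sequence $(\delta_s)$ is positive and non-increasing. It is finite, by Lemma 2.1 applied to any vertex with $s=1$.

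Let $h_s$ be the largest determinant of a real $s\times s$ matrix with entries in $[-1,1]$. By multilinearity it is attained at a $\pm1$ matrix. It is non-decreasing in $s$, and Hadamard's inequality gives $h_s\le s^{s/2}$. For $F\in\mathcal F(k,\Delta)$, Cramer's rule gives
$$\delta_s\ge\frac1{h_s\Delta^s}. \tag{5}$$

The first lemma is a variant of the classical determinant estimate for vertices [11, Chapter 10]. It uses only minors of order $s$, however large the support of the vertex is.

**Lemma 2.1.** *Let $x$ be a vertex of $F$ with $\|x\|_0\ge s\ge1$, and let $S$ index its $s-1$ largest components. There is a set $I$ of $s$ rows such that $A_Ix=b_I$ and $\det[A_{IS},b_I]\ne0$. Moreover, $\tau_s(x)\ge\delta_s$.*

*Proof.* Let $I_0$ be the set of rows active at $x$, and let $T$ be the support of $x$. Since $x$ is a vertex, the columns of $A_{I_0T}$ are independent. The representation $b_{I_0}=A_{I_0T}x_T$ has a non-zero coefficient outside $S$. Hence $[A_{I_0S},b_{I_0}]$ has rank $s$, and we let $I$ index $s$ independent rows of it. Then
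$$0\ne D:=\det[A_{IS},b_I]=\sum_{i\notin S}x_iD_i,\qquad D_i=\det[A_{IS},A_{Ii}].$$
If $D_i\ne0$, then $D/D_i$ is a non-zero component of $[A_{IS},A_{Ii}]^{-1}b_I$. Therefore $|D_i|\le|D|/\delta_s$ for all $i\notin S$, and $|D|\le\tau_s(x)|D|/\delta_s$. □

The next lemma strengthens [3, Lemma 3.1], which bounds each small component of a minimizer by $kr$. The same bound holds for their sum.

**Lemma 2.2.** *Let $s\ge1$ be an integer, and let $x\in\mathbb R^n_+$ satisfy $f_r(x)<s$. Then*
$$\tau_{s+1}(x)<sr,\qquad \tau_s(x)\,\tau_{s+1}(x)<2s^2r^2.$$

*Proof.* We may assume $\tau=\tau_{s+1}(x)>0$. Put $t=x_{[s]}$. Each $x_{[i]}$ with $i>s$ is at most $\min(t,\tau)$. From $\theta\ge\theta^1$ we get
$$s>\frac{st}{t+r}+\frac{\tau}{\min(t,\tau)+r},\qquad\text{that is,}\qquad \frac{sr}{t+r}>\frac{\tau}{\min(t,\tau)+r}.$$
Replacing the minimum by $t$ gives $\tau<sr$. Replacing it by $\tau$ gives $t\tau<(s-1)r\tau+sr^2\le s^2r^2$. Hence $(t+\tau)\tau<2s^2r^2$. □

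Since $\theta$ need not be strictly concave, we must also deal with minimizers that are not vertices.

**Lemma 2.3.** *The set $S_r^*$ contains a vertex of $F$. Suppose that $r\le\delta_k$ and that every vertex of $F$ in $S_r^*$ belongs to $S_0^*$. Then $(P_r)$ is exact, and the non-zero components of its solutions are at least $\delta_k$.*

*Proof.* Any $x\in F$ can be written as $\sum_l\lambda_ly^l+d$, with vertices $y^l$, positive weights $\lambda_l$ of sum 1, and $d\ge0$. Monotonicity and concavity give $f_r(x)\ge\sum_l\lambda_lf_r(y^l)$. This proves the first claim.

If $x$ is optimal, then $d=0$, all the $y^l$ are optimal, and Jensen's inequality is an equality in each coordinate. By assumption $\|y^l\|_0=k$. By Lemma 2.1, the non-zero components of $y^l$ are at least $\delta_k\ge r$.

Suppose that two of the $y^l$ have different supports. Equality in Jensen's inequality then makes $\theta$ linear on an interval $[0,t]$ with $t\ge1$. This gives $\theta(t)=\theta'(0)t\ge1$, which is impossible. So the $y^l$ share one support, and the remaining claims follow. □

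These lemmas give a range of $r$, known in advance, in which the hypothesis of (1) holds automatically.

**Theorem 2.1 (A priori exact penalization).** *For integers $s\ge1$, let $\bar r_s=\frac1s\sqrt{\delta_s\delta_{s+1}/2}$.*

1. *If $r\le\bar r_s$, every vertex $x$ with $f_r(x)<s$ satisfies $\|x\|_0\le s$.*
2. *If $r\le\bar r_k$, then $(P_r)$ is exact, and all its solutions satisfy the hypothesis of (1).*
3. *If $F\in\mathcal F(k,\Delta)$, the conclusions of 2 hold whenever*
$$r\le\frac{1}{k\sqrt{2h_kh_{k+1}}\;\Delta^{k+1/2}}. \tag{6}$$

*Proof.* A vertex with $\|x\|_0>s$ satisfies $\tau_s(x)\tau_{s+1}(x)\ge\delta_s\delta_{s+1}\ge2s^2r^2$ by Lemma 2.1. Lemma 2.2 then gives $f_r(x)\ge s$, which proves 1.

If $r\le\bar r_k$, then part 1 and (3) show that all optimal vertices lie in $S_0^*$. Also $kr\le\delta_k$. By Lemma 2.3, $(P_r)$ is exact, and every non-zero component of a solution satisfies $\theta(x_i/r)\ge\theta^1(k)=k/(k+1)$. This proves 2. Part 3 follows from (5). □

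## 3 The sharp threshold

Lemma 2.1 bounds $\tau_k$ and $\tau_{k+1}$ separately. The following constants describe how the two quantities are coupled for integer data.

For $M\in\mathbb R^{(k+1)\times k}$, define the cofactor vector $\operatorname{cof}M\in\mathbb R^{k+1}$ by $\det[M,z]=(\operatorname{cof}M)^Tz$ for all $z$. Its components are the maximal minors of $M$, up to sign. For an integer $j\ge1$, let
$$g_k(j)=\max\big\{g\ge0 : \operatorname{cof}M=g\nu\text{ for some }M\in[-1,1]^{(k+1)\times k},\ \nu\in\mathbb Z^{k+1},\ \|\nu\|_1=j\big\}.$$
The maximum exists by compactness. These numbers do not depend on $\theta$ or $\Delta$.

**Lemma 3.1.** *For all $j\ge1$:*

1. *$g_k(j)\le h_k$, with equality for $j=1$ and $j=2$.*
2. *$j\,g_k(j)\le h_{k+1}$, with equality for $j=h_{k+1}$.*
3. *$\sqrt j\,g_k(j)\le(k+1)^{k/2}$. Equality holds for some $j$ if and only if a Hadamard matrix of order $k+1$ exists.*

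*Proof.* Let $\operatorname{cof}M=g\nu$ as in the definition.

1. Some $|\nu_i|$ is at least 1, so $g\le h_k$. For equality, append a zero row or a repeated row to an extremal matrix of order $k$.

2. We have $gj=\det[M,\operatorname{sign}\nu]\le h_{k+1}$. The first $k$ columns of an extremal $\pm1$ matrix of order $k+1$ have an integral cofactor vector. Its ℓ₁-norm is at least $h_{k+1}$, hence equal to $h_{k+1}$. This gives equality with $g=1$.

3. Integrality, the Cauchy–Binet formula and Hadamard's inequality give
$$g^2j\le g^2\|\nu\|_2^2=\det(M^TM)\le(k+1)^k.$$
Equality forces the columns of $M$ to be orthogonal $\pm1$ vectors. The matrix $[M/\sqrt{k+1},\ \nu/\|\nu\|_2]$ is then orthogonal. Its rows have norm 1, so all its entries are $\pm1/\sqrt{k+1}$, and it is a multiple of a Hadamard matrix. Conversely, let $M$ consist of the first $k$ columns of a Hadamard matrix. Then $\operatorname{cof}M$ is a multiple of the last column, and both inequalities are equalities. □

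Set
$$W_k(\Delta)=\max_{1\le j\le h_{k+1}}g_k(j)\,U(j\Delta). \tag{7}$$
For $j>h:=h_{k+1}$, Lemmas 1.1 and 3.1 give $g_k(j)U(j\Delta)\le(h/j)U(j\Delta)\le U(h\Delta)=g_k(h)U(h\Delta)$. Therefore
$$g_k(j)\,U(j\Delta)\le W_k(\Delta)\qquad\text{for all }j\ge1. \tag{8}$$
In particular, $W_k(\Delta)\to\infty$ as $\Delta\to\infty$.

The next lemma restricts the possible limits of vertices that are not sparsest.

**Lemma 3.2.** *Fix $k$, and let $\Delta\to\infty$ along a sequence. For each $\Delta$, let $x$ be a vertex of some $F\in\mathcal F(k,\Delta)$ with $\|x\|_0>k$. Suppose that*
$$\Delta^k\tau_{k+1}(x)\to0,\qquad \Delta^kx_{[k]}\to\xi,\qquad \Delta^{k+1}\tau_{k+1}(x)\to\eta,$$
*where $\xi,\eta\in[0,\infty]$. Then there is $j\ge1$ with $g_k(j)>0$ such that*
$$\xi\ge\frac1{g_k(j)},\qquad \eta\ge\frac1{j\,g_k(j)}.$$

*Proof.* Lemma 2.1 and (5) give $\xi\ge1/h_k$ and $\eta\ge1/h_{k+1}$. By Lemma 3.1, we can take $j=1$ if $\eta=\infty$, and $j=h_{k+1}$ if $\xi=\infty$.

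Assume now that both limits are finite, and number the variables so that $x_i=x_{[i]}$. Apply Lemma 2.1 with $s=k+1$. Let $a_1,\dots,a_n$ be the columns of $A_I$, and let $c=b_I$. Then $c=\sum_ix_ia_i$ and $\det[a_1,\dots,a_k,c]\ne0$. Along a subsequence, $M_\Delta=[a_1,\dots,a_k]/\Delta$ converges to some $M\in[-1,1]^{(k+1)\times k}$.

The vector $\nu_\Delta=\operatorname{cof}[a_1,\dots,a_{k-1},c]$ is integral and non-zero. By multilinearity,
$$\nu_\Delta=\Delta^kx_k\operatorname{cof}M_\Delta+\sum_{i>k}x_i\operatorname{cof}[a_1,\dots,a_{k-1},a_i].$$
The components of the last sum are bounded in absolute value by $h_k\Delta^k\tau_{k+1}(x)$, which tends to 0. Hence $\nu_\Delta\to\nu:=\xi\operatorname{cof}M$, and this limit is a non-zero integer vector. With $j=\|\nu\|_1$, the definition of $g_k(j)$ gives $1/\xi\le g_k(j)$.

Finally, integrality gives
$$1\le|\det[a_1,\dots,a_k,c]|=\Big|\sum_{i>k}x_i\det[a_1,\dots,a_k,a_i]\Big|\le\Delta^{k+1}\tau_{k+1}(x)\,\|\operatorname{cof}M_\Delta\|_1.$$
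In the limit, $1\le\eta j/\xi\le\eta\,j\,g_k(j)$. □

To show that these bounds can be approached, we first turn a square system into an instance of $(P_0)$. We write $\mathbf 1$ for a vector of ones.

**Lemma 3.3.** *Let $B$ be a non-singular integer matrix with entries in $[-\Delta,\Delta]$, and let $c$ be an integer vector with $\|c\|_\infty\le k\Delta$. Suppose that $w=B^{-1}c\ge0$ and $\|w\|_0>k$. Then the segment joining $(w,0)$ to $(0,\mathbf 1)$, with $\mathbf 1\in\mathbb R^k$, belongs to $\mathcal F(k,\Delta)$. If*
$$f_r(w)<k\,\theta(1/r),$$
*then $(w,0)$ is the only solution of $(P_r)$ on this segment, and $(P_r)$ is not exact.*

*Proof.* Write $c=c^1+\dots+c^k$, with integer vectors satisfying $\|c^i\|_\infty\le\Delta$. The constraints
$$Bx+\sum_{i=1}^kz_ic^i=c,\qquad z_1=\dots=z_k,\qquad x,z\ge0$$
describe the points $((1-t)w,t\mathbf 1)$ with $0\le t\le1$. The point with $t=1$ has $k$ non-zero components, and all the others have more. The last claim follows from the concavity of $f_r$. □

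The construction below perturbs a triangular form by a shift matrix. This device is in the spirit of the lattice approximations of Paz and Schnorr [8].

**Lemma 3.4.** *Fix $k$, an index $j$ with $g_k(j)>0$, and $\varepsilon>0$. For every sufficiently large $\Delta$, there are $B$ and $c$ as in Lemma 3.3 such that $w\in(0,1]^{k+1}$, $\|w\|_1<k$ and*
$$w_k\le\frac{1+\varepsilon}{g_k(j)\Delta^k},\qquad w_{k+1}\le\frac{1+\varepsilon}{j\,g_k(j)\Delta^{k+1}}.$$

*Proof.* Let $M$ attain $g_k(j)$. Dividing the associated integer vector by the greatest common divisor of its components, we obtain
$$\operatorname{cof}M=g\nu,\qquad g\ge g_k(j),\qquad g\|\nu\|_1=j\,g_k(j),$$
where $\nu$ has coprime components. There is then a unimodular matrix $[P,q]$, with $q$ its last column, such that $\nu^TP=0$ and $\nu^Tq=1$.

The columns of $M$ are orthogonal to $\nu$, so $M=PH$ for a real $k\times k$ matrix $H$. We have $|\det H|=|\det[M,q]|=g$. Shrink $H$ slightly and approximate it by a rational matrix. This gives an integer matrix $H_0$ and an integer $d\ge1$ such that the entries of $PH_0/d$ lie in $(-1,1)$ and
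$$g_0:=|\det(H_0/d)|>g/(1+\varepsilon).$$

By the Hermite normal form [11, Chapter 4], $H_0=VT$ with $V$ unimodular and $T$ integral and upper triangular. Let $E$ be the $k\times k$ matrix with ones in positions $(i+1,i)$ and zeros elsewhere. Put
$$G=V\big(\lfloor\Delta/d\rfloor T+E\big),\qquad p=Ve_1,$$
and denote the columns of $G$ by $G_i$. Then $G/\Delta\to H_0/d$. The matrix $V^{-1}[p,G_1,\dots,G_{k-1}]$ is upper triangular with unit diagonal. Hence $\det[G_1,\dots,G_{k-1},p]=\pm1$.

Now define
$$B=[PG_1,\dots,PG_{k-1},\ PG_k+q,\ \Delta\operatorname{sign}\nu],\qquad c=Pp.$$
We have $B/\Delta\to[PH_0/d,\operatorname{sign}\nu]$, so the entries of $B$ lie in $[-\Delta,\Delta]$ for large $\Delta$. The vector $\operatorname{sign}\nu-\|\nu\|_1q$ is orthogonal to $\nu$, and so lies in the range of $P$. It follows that
$$|\det B|\sim g_0\|\nu\|_1\Delta^{k+1}.$$

Let $w=B^{-1}c$. Factoring out $[P,q]$ shows that
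$$\det[PG_1,\dots,PG_{k-1},PG_k+q,Pp]=\pm\det[G_1,\dots,G_{k-1},p]=\pm1.$$
By Cramer's rule, $|w_{k+1}|=1/|\det B|$. Multiplying $Bw=c$ by $\nu^T$ gives $w_k+\Delta\|\nu\|_1w_{k+1}=0$. Therefore
$$\Delta^k|w_k|\to\frac1{g_0}<\frac{1+\varepsilon}{g_k(j)},\qquad \Delta^{k+1}|w_{k+1}|\to\frac1{g_0\|\nu\|_1}<\frac{1+\varepsilon}{j\,g_k(j)}.$$

Change the signs of the last two columns of $B$, as needed, so that $w_k$ and $w_{k+1}$ are positive. Add to $c$ an integer combination of the first $k-1$ columns so that $w_1,\dots,w_{k-1}\in(0,1]$. This does not affect $w_k$ or $w_{k+1}$. For large $\Delta$ we have $w_k+w_{k+1}<1$. Thus $\|w\|_1<k$ and $\|c\|_\infty\le\Delta\|w\|_1<k\Delta$. □

We can now prove the main result.

**Theorem 3.1 (Sharp exact penalization).** *For every $\theta$ as in Section 1 and every fixed $k\ge1$,*
$$r^*(k,\Delta)\sim\frac1{\Delta^k\,W_k(\Delta)}\qquad\text{as }\Delta\to\infty,$$
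*where $W_k$ is given by (7). The upper bound is realized by segments in $\mathbb R^{2k+1}$.*

*Proof. Lower bound.* Suppose that $\liminf r^*(k,\Delta)\Delta^kW_k(\Delta)<1$. Then there are $\lambda\in(0,1)$ and a sequence $\Delta\to\infty$ with the following property: $(P_{r'})$ is not exact for some $F\in\mathcal F(k,\Delta)$ and some
$$r'\le r:=\frac{\lambda^2}{\Delta^kW_k(\Delta)}.$$

Since $W_k(\Delta)\to\infty$, (5) gives $r'\le\delta_k$ for large $\Delta$. Lemma 2.3 then provides a vertex $x\in S_{r'}^*$ with $\|x\|_0>k$. By monotonicity and (3),
$$f_r(x)\le f_{r'}(x)<k. \tag{9}$$
Lemma 2.2 gives $\tau:=\tau_{k+1}(x)<kr$, so $\Delta^k\tau\to0$.

Pass to a subsequence along which the limits in Lemma 3.2 exist, and let $j$ be the index it provides. Put $u=U(j\Delta)$ and $v=u/(j\Delta)$. Then $u\to\infty$, $v\to0$ and $\theta(u)+\theta(v)=1$. For large $\Delta$, Lemma 3.2 and (8) give
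$$x_{[k]}\ge\frac{\lambda}{g_k(j)\Delta^k},\qquad \tau\ge\frac{\lambda}{j\,g_k(j)\Delta^{k+1}},\qquad \frac1r\ge\frac{\Delta^kg_k(j)\,u}{\lambda^2}.$$
Hence $x_{[k]}/r\ge u$ and $\tau/r\ge v/\lambda$.

If $k\ge2$, Lemma 2.1 and (5) also give
$$2x_{[k-1]}+\tau\ge\tau_{k-1}(x)\ge\frac1{h_{k-1}\Delta^{k-1}}.$$
So $x_{[k-1]}\ge1/(3h_{k-1}\Delta^{k-1})$ for large $\Delta$. By (2),
$$\sum_{i<k}\big(1-\theta(x_{[i]}/r)\big)=O(r\Delta^{k-1})=O\Big(\frac1{\Delta u}\Big)=o(v).$$
For $k=1$ this sum is empty. Using subadditivity on the components that form $\tau$, we obtain
$$f_r(x)\ge k-1-o(v)+\theta(u)+\theta(v/\lambda)=k+(\lambda^{-1}-1)\,\theta'(0)\,v+o(v).$$
The right side exceeds $k$ for large $\Delta$, which contradicts (9).

*Upper bound.* Fix $\varepsilon>0$, and put
$$r=\frac{1+2\varepsilon}{\Delta^kW_k(\Delta)},\qquad \lambda=\frac{1+\varepsilon}{1+2\varepsilon}<1.$$
For each $\Delta$, choose $j$ attaining the maximum in (7). Again set $u=U(j\Delta)$ and $v=u/(j\Delta)$. Only finitely many $j$ occur. Thus $u\to\infty$, $v\to0$, and Lemma 3.4 applies for all large $\Delta$.

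The vector $w$ of that lemma satisfies $w_i\le1$ for all $i$, $w_k/r\le u$ and $w_{k+1}/r\le\lambda v$. By (2) and (4),
$$\begin{aligned}
f_r(w)-k\theta(1/r)&\le\theta(u)+\theta(\lambda v)-\theta(1/r)\\
&\le r-\theta(v)+\theta(\lambda v)\\
&=r-(1-\lambda)\,\theta'(0)\,v+o(v).
\end{aligned}$$
Since $r/v=O(\Delta^{1-k}u^{-2})\to0$, this is negative for large $\Delta$. Lemma 3.3 then gives $r^*(k,\Delta)\le r$. Letting $\varepsilon\downarrow0$ completes the proof. □

**Corollary 3.1.** *Fix $k\ge1$, and let $\gamma_k=\max_{1\le j\le h_{k+1}}\sqrt j\,g_k(j)$. As $\Delta\to\infty$,*
$$r^*(k,\Delta)\sim\frac1{\gamma_k\Delta^{k+1/2}}\ \text{ for }\theta^1,\qquad r^*(k,\Delta)\sim\frac1{h_k\Delta^k\log\Delta}\ \text{ for }\theta^2.$$
*Moreover,*
$$\sqrt2\,h_k\le\gamma_k\le\min\Big\{\sqrt{h_kh_{k+1}},\ (k+1)^{k/2}\Big\},$$
*and $\gamma_k=(k+1)^{k/2}$ if and only if a Hadamard matrix of order $k+1$ exists. In particular, $\gamma_1=\sqrt2$, $\gamma_2=2\sqrt2$ and $\gamma_3=8$.*

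*Proof.* Insert the formulas of Lemma 1.1 into (7), using $\max_jg_k(j)=h_k$ for $\theta^2$. By (8) applied to $\theta^1$, $\gamma_k$ is also the maximum of $\sqrt j\,g_k(j)$ over all $j\ge1$. The bounds and the equality case then follow from Lemma 3.1. The three values follow from $h_2=2$, $h_3=4$ and the existence of Hadamard matrices of orders 2 and 4. □

**Remark 3.1.** Used separately, the two bounds from Lemma 2.1 would lead to the constant $\sqrt{h_kh_{k+1}}$ for $\theta^1$. This is not the true constant in general. For $k=7$, the known values $h_7=576$ and $h_8=4096$ give $1536$, whereas $\gamma_7=8^{7/2}<1449$.

We turn to the regime in which the coefficients stay bounded and the sparsity grows. We use the following theorem of Alon and Vũ [1]. Let $\chi(q)$ be the largest absolute value of an entry of the inverse of an invertible $q\times q$ matrix with entries in $\{0,1\}$. Then $\chi(q)=q^{(1/2+o(1))q}$.

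**Theorem 3.2 (Large sparsity).** *For fixed $\theta$ and $\Delta\ge1$, one has $r^*(k,\Delta)=k^{-(1/2+o(1))k}$ as $k\to\infty$.*

*Proof.* The lower bound follows from (6) and $h_s\le s^{s/2}$.

For the upper bound, let $G$ attain $\chi=\chi(k-1)$. Let $y=G^{-1}e_l$ be a column of the inverse with $|y_i|=\chi$ for some $i$. After changing the signs of some columns of $G$, we may assume $y\ge0$. Put $p=k+1-\|y\|_0\ge2$. The square system
$$Gx=z_1e_l,\qquad x_i=1,\qquad z_1=\dots=z_p$$
has data in $\{0,\pm1\}$ and the unique solution $w=(y/\chi,\mathbf 1/\chi)$. This vector has $k+1$ non-zero components. All of them lie in $(0,1]$, and at least two equal $1/\chi$.

Take $r=5\theta'(0)/\chi$. For large $k$ we have $r\le1$, so $\theta(1/r)\ge1/2$. Since $\theta(t)\le\theta'(0)t$,
$$f_r(w)\le(k-1)\theta(1/r)+\tfrac25<k\theta(1/r).$$
Lemma 3.3 gives $r^*(k,\Delta)\le5\theta'(0)/\chi(k-1)$. □

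## 4 Algorithm

The homotopy algorithm of [3] solves $(P_r)$ for a decreasing sequence of parameters. We record three consequences for it.

**Remark 4.1 (Stopping criterion).** For $x\in S_r^*$, put $s=\|x\|_0\ge k$. The test $\theta(\min_{x_i\ne0}x_i/r)\ge s/(s+1)$ does not require knowing $k$, and by (1) it certifies optimality. By Theorem 2.1, it succeeds as soon as $r\le\bar r_k$.

Suppose that $F\in\mathcal F(k,\Delta)$ and that $r$ is halved at each step, starting from $r=1$. The algorithm then stops after at most
$$\big(k+\tfrac12\big)\log_2\Delta+O\big(k\log(k+1)\big)$$
subproblems, independently of $m$, $n$ and $b$. This count assumes that each subproblem is solved globally.

**Remark 4.2 (Local methods).** Part 1 of Theorem 2.1 does not require global optimality. Let $x^0\in F$ have $s$ non-zero components, and let $r\le\bar r_s$. Any vertex $x$ with $f_r(x)\le f_r(x^0)$ has at most $s$ non-zero components. This applies to the vertices produced from $x^0$ by successive linearization with this value of $r$.

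**Remark 4.3 (Solutions that also minimize the ℓ₁-norm).** In [3, Section 6] it is asked whether a better sufficient condition holds when the solution of $(P_r)$ also minimizes $\|x\|_1$ over $F$. This information improves neither the asymptotic threshold nor the constant in (1).

For the threshold, the examples in Theorem 3.1 have $\|w\|_1<k$. So $(w,0)$ is already their unique ℓ₁-minimizer.

For the constant, fix $u>0$ with $\theta(u)<k/(k+1)$. In Lemma 3.3, take $B=\Delta I_{k+1}$, $c=\mathbf 1$ and $r=1/(u\Delta)$. For large $\Delta$ we have $(k+1)\theta(u)<k\theta(u\Delta)$ and $\|w\|_1<k$. Thus $(w,0)$ solves both problems and satisfies $\theta(\min_iw_i/r)=\theta(u)$, but it is not a sparsest point.

## 5 Conclusion and Outlook

For polyhedra with integer data, the smoothing method is exact below an explicit threshold that depends only on the optimal sparsity and the size of the entries of $A$. For fixed sparsity and growing entries, we obtained the asymptotic value of the best such threshold for every smoothing function $\theta\ge\theta^1$. For fixed entries and growing sparsity, we obtained the asymptotic value of its logarithm.

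These results do not extend to all convex sets. The set $\{x : x_1\ge1/2,\ x_2\ge(x_1-1)^2\}$ has the single sparsest point $(1,0)$. For every $r>0$,
$$f_r(1-t,t^2)-f_r(1,0)=-\theta'(1/r)\,t/r+o(t),$$
which is negative for small $t>0$. So $(P_r)$ is never exact on this set.

Two questions remain open. One is to evaluate $\gamma_k$ in general when $k+1$ is not the order of a Hadamard matrix. The other is to describe $r^*(k,\Delta)$ when $k$ and $\Delta$ grow together.
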